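# Minimax optimal machine unlearning for general model classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlearning from a pre-trained model, the forget data, and a random subsample of the remaining data. Minimax rates in this setting were known for linear least squares and were left open for non-smooth losses, nonparametric models and deep networks. We give one procedure that covers all three. Suppose that the forget data shift the optimal prediction by at most $\Delta$. For any model class, $n$ retained samples are then worth $n/\Delta^2$ fresh training samples under smooth losses and $n/\Delta$ under quantile losses, up to the size of the original data set. When the pre-trained model is a ReLU network drawn from a Gibbs posterior, this holds with no smoothness assumption on the function that the forget data induce. Matching lower bounds for squared and absolute loss give the minimax rate over Hölder and compositional classes. Some condition on pre-training is necessary: after least squares training over the Lipschitz ball, no procedure improves on the better of ignoring the request and retraining on the subsample.

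## 1 Introduction

A trained model often has to be corrected after part of its training data is withdrawn, because of an erasure request or because the data turn out to be corrupted. Retraining needs all of the remaining data. Machine unlearning (Cao and Yang, 2015) tries to manage with much less. Typically one holds the pre-trained model, the records to be forgotten, and a small sample of the records to be kept.

Xie, Zhang and Li (2026) determined what these three inputs are worth in linear least squares. With $p$ parameters, $N$ training samples, forget proportion $\omega_f$, model discrepancy $\delta$ and a subsample of size $n$, their minimax squared error is
$$
\frac pN+\min\{\omega_f^2\delta^2,1\}\frac pn .
$$
They name non-smooth problems, nonparametric models and deep networks as the open cases.

Their estimator rests on the normal equations, through which the pre-trained coefficients summarize the labels in every direction of the model. A network has no such property. Its first-order conditions concern one tangent space, and the retrained network may use different features. The forget data may also make the pooled regression function too irregular to learn, so that the pre-trained model approximates neither that function nor the target at the retraining rate.

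This paper asks how many retained samples are needed to unlearn such a model, and what pre-training must provide for a small sample to suffice.

### 1.1 Related work

One line of work requires the unlearned model to be indistinguishable from a retrained one. For smooth strongly convex objectives, Regehr, Kamath and Lowy (2026) obtain nearly optimal rates, and Van Waerebeke et al. (2026) obtain a gradient complexity proportional to $\omega_f^2$ by using forget gradients. We follow Xie et al. (2026) in measuring statistical accuracy instead. All three papers use convexity in the parameters. For generative models, Block et al. (2026) reduce unlearning to estimating a density ratio. Our method estimates no density ratio and assumes no smoothness of one.

For nonlinear models, recent results on unlearning with partial information are largely negative. Radić, Singhal and Sanyal (2026) show that training can discard information that a later deletion requires. Cheng, Shomorony and Zhao (2027) construct ReLU examples in which the model, the forget set and the Hessian leave the retrained model undetermined. These results concern worst-case data sets. Section 4 gives a statistical counterpart, and Section 3 shows how the obstruction is avoided.

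Several of our tools are borrowed. Our criterion is a function-space form of the estimator of Xie et al. (2026), and is related to the surrogate likelihood of Jordan, Lee and Yang (2019) and the Bregman objective of Bae et al. (2022). Błasiok et al. (2024) observed that a network which cannot be improved by attaching a small network has residuals nearly orthogonal to small networks. Stability of Gibbs sampling goes back to McSherry and Talwar (2007), and Jung et al. (2020) use stability to study the data conditionally on an algorithm's output. We also use the index of resolvability of Barron and Cover (1991) and the information bound of Xu and Raginsky (2017).

### 1.2 Our contributions

Let $R(k)$ be the usual bound for learning the target from $k$ clean samples. Theorem 3.1 shows that, for an arbitrary model class, unlearning attains the risk
$$
R(N)+\min\{\Delta^2,\;R(n/\Delta^{\alpha})\},
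$$
up to a pre-training term, with $\alpha=2$ for smooth losses and $\alpha=1$ for quantile losses. For Gibbs pre-training that term is only $(\log N)/N$. The main new step is to prove that contamination moves a Gibbs-trained network by $O(\Delta)$ pointwise, apart from a remainder as small as the retraining error.

Theorems 3.3 and 3.4 give matching lower bounds for an observer who sees the entire pre-trained network. When unlearning is needed and $\Delta\asymp\omega_f$, deleting $N_f$ records at retraining accuracy takes a subsample of order $N_f^2/N$ for mean regression and of order $N_f$ for median regression. These thresholds depend on neither dimension nor smoothness. Theorem 4.1 shows that a learning rule can be minimax optimal and still lose the whole gain.

### 1.3 Organization and notation

Section 2 describes the problem and the estimator. Section 3 gives the upper and lower bounds, and Section 4 treats constrained pre-training. Section 5 discusses limitations. Proofs are in the supplementary material.

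We write $[a]_{b,\tau}$ for the point of $[b-\tau,b+\tau]$ nearest to $a$, applied pointwise to functions. For a function $u$ of $x$, $\ell(u)$ denotes $(x,y)\mapsto\ell(u(x),y)$, and likewise for $\dot\ell(u)$. Also $\ell(u;\mathcal D)$ is the sum of $\ell(u)$ over $\mathcal D$, and $P\phi=\int\phi\,dP$. Constants $c,C$ may change from line to line.

## 2 Problem set-up and generic unlearning estimate

### 2.1 Problem statement

The remaining data $\mathcal D_r$ are $N_r$ draws of $Z=(X,Y)$ from $P$. The forget data $\mathcal D_f$ are $N_f$ draws from $Q$. All draws are independent. Put
$$
N=N_r+N_f,\qquad \omega_f=N_f/N\le 1/2,\qquad \omega_r=1-\omega_f,\qquad M=\omega_rP+\omega_fQ .
$$
A possibly randomized rule computes a predictor $\hat g$, with values in $[-1,1]$, from $\mathcal D=\mathcal D_r\cup\mathcal D_f$. The unlearner sees $\hat g$, $\mathcal D_f$ and a subsample $\widetilde{\mathcal D}_r\subseteq\mathcal D_r$ of size $n$. Its indices are chosen uniformly and independently of everything else.

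**Condition 1.** There are constants $L\ge2$ and $\alpha\in[1,2]$ such that the following hold.

(a) The loss $\ell(\cdot,y)$ is convex on $[-1,1]$, with a subgradient satisfying $|\dot\ell|\le1$ and $|\dot\ell(a,y)-\dot\ell(b,y)|\le L|a-b|^{\alpha-1}$.

(b) The input laws satisfy $M_X\le LP_X$. Under each of $P$ and $M$, for $-1\le b\le a\le1$,
$$
(a-b)/L\le \mathbb E[\dot\ell(a,Y)-\dot\ell(b,Y)\mid X]\le L(a-b).
$$

(c) There are functions with $|f_r|\le1/2$ and $|f_p|\le1$ such that $\mathbb E_P[\dot\ell(f_r)\mid X]=0$, $\mathbb E_M[\dot\ell(f_p)\mid X]=0$ and $\|f_p-f_r\|_\infty\le\Delta$.

The target is $f_r$, and $f_p$ is the optimal predictor for the pooled data. We measure error in the $L_2(P_X)$ norm $\|\cdot\|$, whose square is equivalent to the excess risk under $P$.

Squared loss $(a-y)^2/4$ with $|y|\le1$ and logistic loss have $\alpha=2$. Quantile losses have $\alpha=1$, and (b) then asks for conditional densities bounded above and below on $[-1,1]$.

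If $Q_X\le KP_X$, then (b) gives
$$
|f_p-f_r|\le L\,|\mathbb E_M[\dot\ell(f_r)\mid X]|\le 2LK\omega_f\delta,\qquad \delta=\|\mathbb E_Q[\dot\ell(f_r)\mid X]\|_\infty\le1 .
$$
Thus $\Delta$ plays the role of $\omega_f\delta$ in the linear theory.

A *model class* is a countable set $\mathcal F$ of models, each computing a function into $[-1,1]$, together with lengths $\kappa(f)\ge1$ such that $\sum_f e^{-\kappa(f)}\le1$. Different models may compute the same function. The index of resolvability
$$
R(k)=\inf_{f\in\mathcal F}\{\|f-f_r\|^2+\kappa(f)/k\}
$$
is the standard risk bound for penalized training on $k$ samples from $P$. In particular, $R(N)$ is the retraining benchmark.

### 2.2 Rationale for our proposal

Let $B(h,g)=\ell(h)-\ell(g)-\dot\ell(g)(h-g)\ge0$ be the Bregman divergence of the loss. For every function $h$,
$$
\ell(h;\mathcal D_r)-\ell(\hat g;\mathcal D_r)
=\sum_{\mathcal D_r}B(h,\hat g)-\sum_{\mathcal D_f}\dot\ell(\hat g)(h-\hat g)+\sum_{\mathcal D}\dot\ell(\hat g)(h-\hat g).
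$$
The middle sum is observed. The last sum should be small if pre-training has left no easy improvement. The first sum can be estimated from the subsample, with small variance when $h$ is uniformly close to $\hat g$. This suggests the criterion
$$
\widehat L(h)=\frac1n\sum_{\widetilde{\mathcal D}_r}B(h,\hat g)-\frac1{N_r}\sum_{\mathcal D_f}\dot\ell(\hat g)(h-\hat g),\tag{1}
$$
minimized over candidates whose outputs are clipped to a band around $\hat g$.

> **Algorithm 1: Banded unlearning**
>
> **Input:** $\hat g$, $\mathcal D_f$, $\widetilde{\mathcal D}_r$ and a constant $A$.
>
> **Output:** $\hat f$.
>
> Let $\tau$ be the power of two in $[8L^2\Delta,16L^2\Delta)$. Compute
> $$\check f\in\arg\min_{f\in\mathcal F}\Big\{\widehat L([f]_{\hat g,\tau})+A\Big(\frac1N+\frac{\tau^\alpha}n\Big)\kappa(f)\Big\}$$
> and return $\hat f=[\check f]_{\hat g,\tau}$.

For linear models without clipping or penalty, minimizing (1) gives the estimator of Xie et al. (2026). For squared and logistic loss, $B$ does not involve $y$, so the subsample may be unlabeled.

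### 2.3 Pre-training

Our strongest guarantee is for a single draw from the Gibbs posterior
$$
\Pi(g)\propto\exp\{-\beta\,\ell(g;\mathcal D)-2\kappa(g)\},\qquad g\in\mathcal F,\tag{2}
$$
where $\beta>0$ is a constant. This rule does not know which records will be deleted. Its mode is the penalized empirical risk minimizer.

**Condition 2 (Editable class).** There is a constant $L_0$ such that, for all $f,f'\in\mathcal F$ and $\gamma,\tau\in\{1/2,1/4,\dots\}$, each of the edits
$$
g\mapsto[g]_{f,\tau},\qquad g\mapsto\big[g-\gamma([f]_{g,\tau}-[f']_{g,\tau})\big]_{0,1}
$$
is realized by an injection $T:\mathcal F\to\mathcal F$ with
$$
\kappa(Tg)\le\kappa(g)+L_0\{\kappa(f)+\kappa(f')+\log(1/(\gamma\tau))\}.
$$

ReLU networks of unrestricted size satisfy Condition 2. Describe a network as a list of units. Each unit is an affine combination of inputs and earlier units, with dyadic rational coefficients, optionally followed by a ReLU. The output is the last unit, truncated to $[-1,1]$. Encode the units in order, referring to earlier units by their distance back in the list and marking the last unit with a flag. Write integers in a prefix code of logarithmic length, and let $\kappa$ be the total number of bits.

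Since $[a]_{b,\tau}=b-\tau+(a-b+\tau)_+-(a-b-\tau)_+$, either edit amounts to appending $f$, $f'$ and a bounded number of further units. The appended list does not depend on $g$. Hence $T$ is injective and $L_0$ is an absolute constant.

Any other model class can be made editable by admitting its members as additional network inputs, each referenced by a code of length $O(\kappa)$. This increases $R(k)$ by at most a constant factor.

## 3 Minimax optimal unlearning

### 3.1 Convergence analysis

**Theorem 3.1.** Assume Condition 1 and $1/N\le\Delta\le1/(128L^2)$. Consider either of two cases.

(i) Condition 2 holds and $\hat g$ is drawn from (2) with $\beta\le\beta_0(L)$, a positive constant. Set $\eta^2=(\log N)/N$.

(ii) The pre-training rule is arbitrary. Set $\eta^2=\mathbb E\|\hat g-f_p\|^2+I(\hat g;\mathcal D)/N$, where $I$ is mutual information.

If $A$ is a sufficiently large constant, then
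$$
\mathbb E\|\hat f-f_r\|^2\le C\big[R(N)+\min\{\Delta^2,R(n/\Delta^\alpha)\}+\eta^2\big].
$$
The required size of $A$ depends only on $L$ and, in case (i), on $L_0$ and $\beta$. The constant $C$ depends only on these and $A$.

The first term is the retraining error and the second is the cost of unlearning. The cost is absorbed once $n\ge\Delta^\alpha N$, whatever the model class. If $\Delta$ exceeds the stated constant, training on the subsample already attains the displayed order.

Case (ii) applies to any algorithm that has learned the pooled data well. The information term is at most the number of bits in the stored model, divided by $N$. Case (i) asks for nothing of this kind. There $f_p$ may be any measurable function within $\Delta$ of $f_r$, and the size of $\hat g$ does not enter the bound. The following robustness property is what makes this possible.

**Proposition 3.2.** In case (i) of Theorem 3.1,
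$$
\mathbb E\big\|(|\hat g-f_r|-\tau/4)_+\big\|^2\le C\{R(N)+(\log N)/N\}.
$$

An ordinary oracle inequality gives only $\mathbb E\|\hat g-f_r\|^2\lesssim R(N)+\Delta^2$. That would allow large errors on a set of probability $\Delta^2$, which no correction inside a narrow band could repair. Proposition 3.2 excludes them.

As an example, let $f_r(x)=x^\top\theta$ on $[-1,1]^p$, with $s$ nonzero coefficients and $\|\theta\|_1\le1/2$. Case (i) with ReLU networks gives risk $O\{s\log(pN)(1/N+\Delta^\alpha/n)\}$. This has the form of the linear rate, but allows $p\gg N$ and quantile loss.

### 3.2 Minimax optimality

In the rest of Sections 3 and 4, $\ell$ is the squared loss $(a-y)^2/4$, with $\alpha=2$, or the absolute loss $|a-y|/2$, with $\alpha=1$. For a class $\mathcal G$ of targets, let $\Theta(\mathcal G,\Delta)$ consist of all $(P,Q)$ satisfying Condition 1 with $L=6$ and $f_r\in\mathcal G$. For a given pre-training rule, define
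$$
\mathcal R(\mathcal G,\Delta)=\inf_{\tilde f}\ \sup_{\Theta(\mathcal G,\Delta)}\mathbb E\|\tilde f(\hat g,\mathcal D_f,\widetilde{\mathcal D}_r)-f_r\|^2 .
$$
As in the linear theory, the rule must be specified, since a rule that stores $\mathcal D$ in its weights makes the problem trivial.

**Theorem 3.3.** Let $\Delta\le\omega_f$. Let $\hat g$ be a draw from (2) or a mode of (2), with $\beta\le1/24$, and suppose $\mathcal F$ contains a model $0$ for the zero function. Let $\mu$ be a probability measure and $\mathcal V$ a finite set of functions, all with the same distribution under $\mu$, such that
$$
\Delta/2+v\in\mathcal G,\qquad\|v\|_\infty\le\Delta/4,\qquad\|v-v'\|_{L_2(\mu)}\ge\epsilon
$$
for distinct $v,v'\in\mathcal V$. There is an absolute constant $C$ such that
$$
\log|\mathcal V|\ge C\big\{\kappa(0)+(n/\Delta^{\alpha})\|v\|_{L_2(\mu)}^2\big\}\quad\Longrightarrow\quad\mathcal R(\mathcal G,\Delta)\ge\epsilon^2/24 .
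$$

This is the usual packing condition for learning, with the sample size replaced by $n/\Delta^\alpha$.

We apply it to the compositional classes of Schmidt-Hieber (2020). Let $\mathcal G$ consist of the functions $g_q\circ\dots\circ g_0$, where $g_i:[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ for $i<q$ and $g_q$ is real-valued. Each coordinate of $g_i$ depends on $t_i\le\min(d_0,\dots,d_i)$ variables and lies in a Hölder ball of smoothness $b_i$ and sufficiently large fixed radius. Put
$$
\nu=\min_i\frac{b_i\prod_{j>i}\min(b_j,1)}{t_i},\qquad \rho=\frac{2\nu}{2\nu+1}.
$$
Hölder classes are the case $q=0$.

**Theorem 3.4.** Let $1/N\le\Delta\le\min\{\omega_f,c_0\}$, and pre-train a ReLU network by drawing from (2), where $c_0$ and $\beta$ are small enough constants. Put
$$
r=N^{-\rho}+\min\big\{\Delta^2,(\Delta^\alpha/n)^{\rho}\big\}.
$$
Then
$$
c\,r\le\mathcal R(\mathcal G,\Delta)\le C\,r\log^3N,
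$$
where $c,C$ depend only on $\mathcal G$ and $\beta$. Algorithm 1 attains the upper bound without knowledge of $\mathcal G$. If supremum-norm nets of $\mathcal G$ are admitted as network inputs, then $\mathcal R(\mathcal G,\Delta)\asymp r$.

The same conclusions hold when $\hat g$ is a mode of (2), provided the parameter space also requires $f_p\in\mathcal G$.

### 3.3 Comparison to baseline methods

Unlearning is needed when $\Delta^2\gg N^{-\rho}$. In that regime the rates compare as follows, up to logarithms.

| Method | Worst-case squared error | Subsample needed to match retraining |
|---|---|---|
| Keep $\hat g$ | $\Delta^2$ | never matches |
| Retrain on $\widetilde{\mathcal D}_r$ | $n^{-\rho}$ | $N$ |
| Algorithm 1, absolute loss | $N^{-\rho}+\min\{\Delta^2,(\Delta/n)^\rho\}$ | $\Delta N$ |
| Algorithm 1, squared loss | $N^{-\rho}+\min\{\Delta^2,(\Delta^2/n)^\rho\}$ | $\Delta^2N$ |

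By Theorem 3.4, the last two rows cannot be improved. The gap between them has a simple source. Across a band of width $\Delta$, a smooth score changes by $O(\Delta)$ at every observation, which gives variance $\Delta^2$. A quantile score changes by one at a fraction $\Delta$ of the observations, which gives variance $\Delta$.

## 4 Constrained pre-training can prevent unlearning

One might hope that Theorem 3.1(i) holds for ordinary empirical risk minimization over any class containing the target. It fails even for a convex class in one dimension.

**Theorem 4.1.** Let $\mathcal G$ be the 1-Lipschitz functions on $[0,1]$ that vanish at $0$, and let $\hat g$ minimize the squared loss on $\mathcal D$ over $\mathcal G$. If $\Delta\le\omega_f$ and $N\ge C\Delta^{-2}\max\{n^{2/3},\Delta^{-2}\}$, then
$$
\mathcal R(\mathcal G,\Delta)\ge c\min\{\Delta^2,n^{-2/3}\},
$$
where $c,C>0$ are absolute constants.

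For instance, take $\Delta\asymp\omega_f\asymp N^{-1/5}$ and $n\asymp N^{3/5}$. Without contamination, both Lipschitz least squares and Gibbs sampling learn at the rate $N^{-2/3}$. After the first, every unlearning procedure has worst-case risk at least of order $N^{-2/5}$. After the second, Algorithm 1 recovers $N^{-2/3}$.

In the proof, the forget data add a small oscillation that saturates the Lipschitz constraint everywhere. With high probability the fit then does not depend on the target at all. An editable class cannot be saturated in this way, because attaching a component has the same price whatever has already been fitted.

## 5 Discussion

The gain found by Xie et al. (2026) does not depend on linearity. It requires that the pre-trained model be hard to improve by attaching a small model, and its size is set by the smoothness of the loss.

The results have limits. They are statistical: we give no efficient algorithm for sampling from (2) or for the minimization over networks, and no privacy certificate. Algorithm 1 needs an upper bound on $\Delta$. Since $\Delta$ is a supremum, the theorems promise no gain for a deletion that changes some predictions by a constant. The lower bound for absolute loss uses response densities that are bounded but not smooth, and smoother densities may permit faster rates. Finally, we do not know whether Theorem 3.1(i) holds for the mode of (2) when $f_p$ is irregular.

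## References

Bae, J., Ng, N., Lo, A., Ghassemi, M. and Grosse, R. (2022). If influence functions are the answer, then what is the question? *NeurIPS*.

Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* 37.

Błasiok, J., Gopalan, P., Hu, L., Kalai, A. and Nakkiran, P. (2024). Loss minimization yields multicalibration for large neural networks. *ITCS*.

Block, J., Mohri, M., Mokhtari, A. and Shakkottai, S. (2026). Temper-then-tilt: principled unlearning for generative models through tempering and classifier guidance. arXiv:2602.10217.

Cao, Y. and Yang, J. (2015). Towards making systems forget with machine unlearning. *IEEE Symposium on Security and Privacy*.

Cheng, X., Shomorony, I. and Zhao, H. (2027). Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

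Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.* 114.

Jung, C., Ligett, K., Neel, S., Roth, A., Sharifi-Malvajerdi, S. and Shenfeld, M. (2020). A new analysis of differential privacy's generalization guarantees. *ITCS*.

Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.

Radić, L., Singhal, V. and Sanyal, A. (2026). Why forget-only unlearning needs memorization. arXiv:2610.10519.

Regehr, M., Kamath, G. and Lowy, A. (2026). Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48. Correction, with D. Vu, *Ann. Statist.* 52 (2024).

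Van Waerebeke, M., Lorenzi, M., Scaman, K., El Mhamdi, E. M. and Neglia, G. (2026). Variance-reduced (ε,δ)-unlearning using forget set gradients. arXiv:2602.14938.

Xie, J., Zhang, L. and Li, S. (2026). Efficient machine unlearning with minimax optimality. arXiv:2604.05669.

Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

---

# Supplementary Material

## A Proofs of the upper bounds

List the data as $Z_1,\dots,Z_N$, with the remaining data first. Let $P_i\in\{P,Q\}$ be the law of $Z_i$, so that $\sum_iP_i=NM$. Write $\mathbb M$, $\mathbb P$ and $\widetilde{\mathbb P}$ for the empirical measures of $\mathcal D$, $\mathcal D_r$ and $\widetilde{\mathcal D}_r$. Put
$$
\tau_0=\tau/4\ge2L^2\Delta,\qquad\psi_g=(|g-f_r|-\tau_0)_+,\qquad\psi=\psi_{\hat g},
$$
and note that $\tau\le1/8$. Condition 1 gives $\|u\|^2/2\le Mu^2\le L\|u\|^2$ for functions of $x$. Under $P$ and under $M$, it also gives
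$$
(h-g)^2/(2L)\le\mathbb E[B(h,g)\mid X]\le L(h-g)^2/2 .\tag{3}
$$

### A.1 Three lemmas

**Lemma A.1.** Let $\hat g$ be drawn from (2). If $T$ is injective and $\kappa(Tg)\le\kappa(g)+c_T$ for all $g$, then
$$
\mathbb E\exp\big[\beta N\,\mathbb M\{\ell(\hat g)-\ell(T\hat g)\}\big]\le e^{2c_T}.
$$

*Proof.* Given $\mathcal D$, the expectation is
$$
\sum_ge^{-2\kappa(g)-\beta\ell(Tg;\mathcal D)}\Big/\sum_ge^{-2\kappa(g)-\beta\ell(g;\mathcal D)}.
$$
Use $e^{-2\kappa(g)}\le e^{2c_T}e^{-2\kappa(Tg)}$ and injectivity. ∎

The next lemma says that conditioning on $\hat g$ distorts the data only in proportion to the spread of the posterior. Let $\mathcal H_i=\sigma(\hat g,Z_1,\dots,Z_i)$.

**Lemma A.2.** Let $\hat g$ be drawn from (2) with $\beta\le1/10$. Given $\mathcal H_{i-1}$, the observation $Z_i$ has a density $p_i$ with respect to $P_i$ such that
$$
1/2\le p_i\le2,\qquad|p_i(x,y)-1|\le2\beta\{4\tau_0+e_i(x)\}.
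$$
Here $e_i\ge0$ is $\mathcal H_{i-1}$-measurable and $\mathbb EP_ie_i^2\le24\,\mathbb EP_i\psi^2$.

*Proof.* Let $\Pi_{-i}$ be (2) computed without $Z_i$. Then $\Pi(g)=\Pi_{-i}(g)J_g(Z_i)$, where
$$
1/J_g=\sum_{g'}\Pi_{-i}(g')\exp[\beta\{\ell(g)-\ell(g')\}].
$$
Since $|\ell(g)-\ell(g')|\le|g-g'|\le\min\{2,\,2\tau_0+\psi_g+\psi_{g'}\}$, we have $e^{-2\beta}\le J_g\le e^{2\beta}$ and
$$
|J_{\hat g}-1|\le e^{4\beta}\beta(2\tau_0+a_i),\qquad a_i=\psi+\sum_{g'}\Pi_{-i}(g')\psi_{g'}.
$$
By Bayes' formula, the density of $Z_i$ given $\hat g$ and all other observations is $J_{\hat g}/P_iJ_{\hat g}$. It lies in $[e^{-4\beta},e^{4\beta}]$ and differs from one by at most $e^{6\beta}\beta(4\tau_0+a_i+P_ia_i)$.

Take conditional expectations given $\mathcal H_{i-1}$, and set $e_i(x)=\mathbb E[a_i(x)+P_ia_i\mid\mathcal H_{i-1}]$. Because $\Pi_{-i}\le2\Pi$, Jensen's inequality gives $\mathbb EP_ia_i^2\le6\,\mathbb EP_i\psi^2$. The bound on $e_i$ follows. ∎

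In case (ii) we adopt the conventions $p_i=1$, $e_i=0$ and $\beta=0$. Put $I_*=0$ in case (i) and $I_*=I(\hat g;\mathcal D)$ in case (ii).

**Lemma A.3.** Let $(\mathbb S,S)$ be $(\mathbb P,P)$ or $(\mathbb M,M)$, and let $\bar S\phi$ be the average of $P_i(p_i\phi)$ over the corresponding indices. Let $\phi_{f,g}$ be nonrandom functions bounded in absolute value by $U$, and write $\phi_f=\phi_{f,\hat g}$. For $0<\theta\le1/U$, there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\le2+I_*$ such that, for all $f\in\mathcal F$,
$$
|\mathbb S\phi_f-\bar S\phi_f|\le2\theta S\phi_f^2+\frac{2\{\kappa(f)+\zeta\}}{\theta N}.\tag{4}
$$
If the functions are nonnegative, then for such a $\zeta$,
$$
\tfrac14S\phi_f-\frac{16U\{\kappa(f)+\zeta\}}N\le\mathbb S\phi_f\le3S\phi_f+\frac{16U\{\kappa(f)+\zeta\}}N.\tag{5}
$$
If they do not depend on $g$, then (4) also holds with $S$ in place of $\bar S$.

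*Proof.* Define
$$
V_f^\pm=\sum_i\big[\pm\theta\{\phi_f(Z_i)-P_i(p_i\phi_f)\}-2\theta^2P_i\phi_f^2\big],\qquad
\zeta=\log\Big(1+\sum_{f,\pm}e^{V_f^\pm-\kappa(f)}\Big).
$$
Then $V_f^\pm\le\kappa(f)+\zeta$, which gives (4) since $N_r\ge N/2$.

In case (i), use $e^x\le1+x+x^2$ for $|x|\le1$ and condition successively on the $\mathcal H_i$. This gives $\mathbb Ee^{V_f^\pm}\le1$, so $\mathbb E\zeta\le\log3$.

In case (ii), independence gives $\mathbb Ee^\zeta\le3$ when $\hat g$ is replaced by any fixed $g$. The Donsker–Varadhan inequality then gives $\mathbb E\zeta\le I_*+\log3$. The fixed-$g$ calculation also proves the last assertion.

For (5), take $\theta=1/(8U)$ and use $S\phi_f/2\le\bar S\phi_f\le2S\phi_f$. ∎

### A.2 Proof of Proposition 3.2

Fix $f_1\in\mathcal F$ and let $Tg=[g]_{f_1,\tau_0}$. Put $v=\hat g-T\hat g$ and $d=\ell(\hat g)-\ell(T\hat g)$. Then $|d|\le|v|$ and $\psi\le|v|+|f_1-f_r|$. Condition 2, Lemma A.1 and Jensen's inequality give
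$$
\mathbb E\,\mathbb Md\le C\{\kappa(f_1)+\log N\}/N.\tag{6}
$$

Let $m(a)=\mathbb E_M[\dot\ell(a,Y)\mid X=x]$. Where $v(x)>0$, the conditional mean of $d$ under $M$ is $\int_0^v m(f_1+\tau_0+w)\,dw$. The integrand is at least $(\tau_0+w)/L-L\Delta-L|f_1-f_r|$. The case $v(x)<0$ is symmetric. Since $L\Delta\le\tau_0/(2L)$, Young's inequality gives
$$
Md\ge\frac{\tau_0M|v|}{2L}+\frac{Mv^2}{4L}-L^3M(f_1-f_r)^2.\tag{7}
$$
By Lemma A.2,
$$
\begin{aligned}
|\mathbb E(\mathbb Md-Md)|&\le\frac1N\sum_i\mathbb EP_i(|p_i-1||v|)\le\beta\,\mathbb E\{8\tau_0M|v|+Mv^2+24M\psi^2\}\\
&\le\beta\,\mathbb E\{8\tau_0M|v|+49Mv^2+48M(f_1-f_r)^2\}.
\end{aligned}
$$
For $\beta\le1/(400L)$, the first two terms are at most half of the corresponding terms in (7). Together with (6), this yields
$$
\mathbb E\|\psi\|^2\le C\big[\|f_1-f_r\|^2+\{\kappa(f_1)+\log N\}/N\big].
$$
Take the infimum over $f_1$. ∎

### A.3 Proof of Theorem 3.1

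Define $k$ by $1/k=1/N+\tau^\alpha/n$. The minimum in Algorithm 1 exists, because $\widehat L$ is bounded and only finitely many models have length below any given bound.

Fix $f_0\in\mathcal F$. For $f\in\mathcal F$ write
$$
h=[f]_{\hat g,\tau},\qquad h_0=[f_0]_{\hat g,\tau},\qquad t=h-h_0,\qquad\bar\psi=\psi+|f_0-f_r|.
$$
Then $|t|\le2\tau$ and $|h_0-f_r|\le\bar\psi$.

Let $\gamma\le1/2$ be a power of two, to be chosen in terms of $L$. Below, $C_1$ denotes a constant depending only on $L$. The symbol $\mathcal E_f$ denotes any quantity $C\kappa(f)/k+W$, where $W\ge0$ does not depend on $f$ and
$$
\mathbb EW\le C\{\|f_0-f_r\|^2+\kappa(f_0)/k+R(N)+\eta^2\}.
$$
Here $C$ may depend on $\gamma$, but not on $A$. The variable $\|\bar\psi\|^2$ is an admissible $W$. This follows from Proposition 3.2 in case (i), and from $\psi\le|\hat g-f_p|$ in case (ii). So are $\zeta/N$ and $N_r^{-1}\sum_{i\le N_r}Pe_i^2$.

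With $\chi=\ell(h)-\ell(h_0)-\dot\ell(\hat g)t$, we have the identity
$$
\widehat L(h)-\widehat L(h_0)=\mathbb P\{\ell(h)-\ell(h_0)\}-(\mathbb P-\widetilde{\mathbb P})\chi-\omega_r^{-1}\mathbb M\{\dot\ell(\hat g)t\}.\tag{8}
$$
We bound its three terms simultaneously for all $f$.

**Step 1: the subsampling error.** Let $O=\dot\ell([1]_{\hat g,\tau})-\dot\ell([-1]_{\hat g,\tau})$ be the oscillation of the score across the band. Then
$$
|\chi|\le|t|O,\qquad 0\le O\le L(2\tau)^{\alpha-1},\qquad \mathbb E_P[O\mid X]\le2L\tau .
$$
With $U=L(2\tau)^\alpha$, it follows that $|\chi|\le U$ and $P\chi^2\le LU\|t\|^2$.

Condition on $(\mathcal D,\hat g)$. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding, 1963, Theorem 4). The argument of Lemma A.3 with $\theta=\gamma/U$ therefore gives
$$
(\mathbb P-\widetilde{\mathbb P})\chi\le\frac\gamma U\mathbb P\chi^2+\frac{U\{\kappa(f)+\zeta_0\}}{\gamma n},\qquad\mathbb E\zeta_0\le1 .
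$$
Applying (5) to $\chi^2\le U^2$, we obtain
$$
(\mathbb P-\widetilde{\mathbb P})\chi\le3L\gamma\|t\|^2+\mathcal E_f.\tag{9}
$$

**Step 2: the pooled score.** We claim that
$$
\mathbb M\{\dot\ell(\hat g)t\}\le C_1\gamma\|t\|^2+\mathcal E_f.\tag{10}
$$
In case (ii), use (4) with $\theta=\gamma$, the bound $M\{\dot\ell(\hat g)t\}\le LM(|\hat g-f_p||t|)$, and Young's inequality.

In case (i), let $T_f$ be the second edit of Condition 2 with $f'=f_0$, and let $c_f$ be the bound there on its added length. Then $T_f\hat g=[\hat g-\gamma t]_{0,1}$. Put $v=T_f\hat g-\hat g$, so that $|v|\le\gamma|t|\le1/8$.

The truncation is active only where $|\hat g|>7/8$, and there $\psi\ge1/4$. Hence $|v+\gamma t|\le4\gamma|t|\psi$. By the definition of $B$,
$$
\gamma\dot\ell(\hat g)t\le\ell(\hat g)-\ell(T_f\hat g)+\phi_f,\qquad\phi_f=|v+\gamma t|+B(T_f\hat g,\hat g)\in[0,1].
$$
By (3) and (5),
$$
\mathbb M\phi_f\le12\gamma M(|t|\psi)+\tfrac32L\gamma^2Mt^2+\mathcal E_f\le C_1\gamma^2\|t\|^2+\mathcal E_f .
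$$
Sum the bound of Lemma A.1 over $f$ with weights $e^{-2c_f-\kappa(f)}$, as in the proof of Lemma A.3. This gives
$$
\beta N\,\mathbb M\{\ell(\hat g)-\ell(T_f\hat g)\}\le2c_f+\kappa(f)+\zeta_1,\qquad\mathbb E\zeta_1\le1 .
$$
As $c_f\le C\{\kappa(f)+\kappa(f_0)+\log N\}$, the right side divided by $\beta N$ is at most $\mathcal E_f$. Dividing by $\gamma$ proves (10).

**Step 3: the retraining objective.** Put $\xi=\dot\ell(f_r)$. Then
$$
\ell(h)-\ell(h_0)=B(h,f_r)-B(h_0,f_r)+\xi t .
$$
By (3), (5) and $|h_0-f_r|\le\bar\psi$,
$$
\mathbb P\{B(h,f_r)-B(h_0,f_r)\}\ge\|t\|^2/(16L)-\mathcal E_f.\tag{11}
$$

The noise term needs care, because $t$ depends on the data through $\hat g$. Write $t=u+w$, where $u=[f-f_0]_{0,\tau_0}$ is nonrandom. We claim that $\max\{|t|,\bar\psi\}\ge\tau_0$ wherever $w\ne0$.

Indeed, if $\bar\psi<\tau_0$ at some point, then $|\hat g-f_0|<2\tau_0$ there. The band around $\hat g$ then contains $[f_0-\tau_0,f_0+\tau_0]$, and $h_0=f_0$. So either $|f-f_0|\le\tau_0$ and $w=0$, or $|t|\ge\tau_0$. This proves the claim. Since $|w|\le9\tau_0$, we conclude that
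$$
\max\{u^2,\ w^2,\ \tau_0|w|\}\le81(t^2+\bar\psi^2).\tag{12}
$$

Now $P(\xi u)=P(\xi w)=0$. The last assertion of Lemma A.3 gives $|\mathbb P(\xi u)|\le2\gamma\|u\|^2+\mathcal E_f$. Inequality (4) and Lemma A.2 give
$$
|\mathbb P(\xi w)|\le2\gamma\|w\|^2+\beta\Big(8\tau_0P|w|+\|w\|^2+\frac1{N_r}\sum_{i\le N_r}Pe_i^2\Big)+\mathcal E_f .
$$
By (12),
$$
|\mathbb P(\xi t)|\le C_1(\gamma+\beta)\|t\|^2+\mathcal E_f.\tag{13}
$$

**Step 4: conclusion.** Insert (9), (10), (11) and (13) into (8), and take $\gamma$ and $\beta_0$ small in terms of $L$. For all $f$,
$$
\widehat L(h)-\widehat L(h_0)\ge\|t\|^2/(32L)-C\kappa(f)/k-W .
$$
At $f=\check f$, the left side is at most $A\{\kappa(f_0)-\kappa(\check f)\}/k$. If $A\ge C$, it follows that $\|\hat f-h_0\|^2\le32L\{A\kappa(f_0)/k+W\}$. Taking expectations and the infimum over $f_0$ gives
$$
\mathbb E\|\hat f-f_r\|^2\le C\{R(k)+R(N)+\eta^2\}.
$$
Since $k\ge c\min\{N,n/\Delta^\alpha\}$, we have $R(k)\le C\{R(N)+R(n/\Delta^\alpha)\}$. Finally, $|\hat f-f_r|\le\tau+\tau_0+\psi$ pointwise. This gives the bound with $\Delta^2$ in place of $R(n/\Delta^\alpha)$. ∎

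## B Proofs of the minimax results

### B.1 Proof of Theorem 3.3

For each $v\in\mathcal V$ we construct a law $P_v$ with $f_r=\Delta/2+v\in[\Delta/4,3\Delta/4]$. We also construct one forget law $Q$ such that $f_p=0$ for every $v$.

**Squared loss.** Let $Y\in\{-1,1\}$. Under $P_v$, let $\mathbb E[Y\mid X]=f_r$, and let $X$ have $\mu$-density
$$
\pi_v=\frac{\Delta}{2zf_r},\qquad z=\int\frac\Delta{2f_r}\,d\mu\in[2/3,2].
$$
The constant $z$ does not depend on $v$, because the members of $\mathcal V$ have the same distribution. Also $1/3\le\pi_v\le3$.

Under $Q$, let $X\sim\mu$ and $\mathbb E[Y\mid X]=-\omega_r\Delta/(2z\omega_f)$, which lies in $[-3/4,0]$. Then $\omega_r\pi_vf_r+\omega_f\mathbb E_Q[Y\mid X]=0$, so $f_p=0$.

Let $P_0$ be the law given by this construction for $v=0$. Since $|\Delta/(2f_r)-1|\le4|v|/\Delta$, the chain rule and the $\chi^2$ bound on Kullback–Leibler divergence give
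$$
\mathrm{KL}(P_v,P_0)\le C\|v\|_{L_2(\mu)}^2/\Delta^2 .
$$

**Absolute loss.** Let $X\sim\mu$ under all laws. Under $P_0$, let $Y$ be uniform on $[\Delta/2-2,\Delta/2+2]$. To obtain $P_v$, change the conditional density only on $[0,\Delta]$. Set it to $\Delta/(8f_r)$ on $[0,f_r]$, and to $\Delta/\{8(\Delta-f_r)\}$ on $(f_r,\Delta]$.

The new density lies in $[1/6,1/2]$ on its support. Its median is $f_r$, and its distribution function at $0$ equals $1/2-\Delta/8$. It differs from $1/4$ by at most $|v|/\Delta$ on $[0,\Delta]$. Hence
$$
\mathrm{KL}(P_v,P_0)\le4\|v\|_{L_2(\mu)}^2/\Delta .
$$
Under $Q$, let $Y$ be uniform on $[-a-2,-a+2]$, where $a=\omega_r\Delta/(2\omega_f)\le1/2$. The pooled distribution function at $0$ is then $1/2$, so $f_p=0$.

Both constructions satisfy Condition 1 with $L=6$.

**Information in the pre-trained model.** For fixed $g$, let $d_g=\ell(g)-\ell(f_p)$. By (3), $Md_g^2\le2LMd_g$. For $\beta\le1/(4L)$, independence and $e^x\le1+x+x^2$ give
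$$
\mathbb E\exp(-\beta N\,\mathbb Md_g)\le\exp(-\beta NMd_g/2)\le1.\tag{14}
$$
Here $f_p=0$. For a draw from (2), and also for a mode,
$$
\Pr(\hat g=g\mid\mathcal D)\le\exp\{2\kappa(0)-2\kappa(g)-\beta N\,\mathbb Md_g\}.
$$
Thus $\mathbb Ee^{\kappa(\hat g)}\le e^{2\kappa(0)}$ under every $v$.

Let $V$ be uniform on $\mathcal V$. Since $\sum_g e^{-\kappa(g)}\le1$, the entropy of $\hat g$ satisfies $H(\hat g)\le\mathbb E\kappa(\hat g)\le2\kappa(0)$. The forget data are independent of $(V,\widetilde{\mathcal D}_r)$. Consequently,
$$
I(V;\hat g,\mathcal D_f,\widetilde{\mathcal D}_r)\le I(V;\widetilde{\mathcal D}_r)+H(\hat g)\le Cn\|v\|_{L_2(\mu)}^2/\Delta^\alpha+2\kappa(0).
$$
By Fano's inequality, every estimator has $L_2(\mu)$ error at least $\epsilon/2$ with probability at least $1/2$. As $P_X\ge\mu/3$, its risk is at least $\epsilon^2/24$. ∎

### B.2 Proof of Theorem 3.4

**Upper bound.** We use the following approximation result from the proof of Theorem 1 of Schmidt-Hieber (2020). For $m\ge2$, every function in $\mathcal G$ is within $Cm^{-\nu}$, in supremum norm, of a ReLU network with depth $O(\log m)$, width $O(m)$ and $O(m\log m)$ nonzero weights in $[-1,1]$.

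The output of such a network is $\exp\{O(\log^2m)\}$-Lipschitz in its weights. Rounding each weight to $O(\log^2m)$ bits therefore preserves the error bound, and gives $\kappa=O(m\log^3m)$. Choosing $m\asymp k^{1/(2\nu+1)}$ yields $R(k)\le Ck^{-\rho}\log^3N$ for $1\le k\le N$. Since $R$ is nonincreasing, Theorem 3.1(i) gives the upper bound.

A Hölder ball of smoothness $b$ in $t$ variables has supremum-norm entropy $O(\epsilon^{-t/b})$ (Kolmogorov and Tikhomirov, 1959). An error $\epsilon$ in $g_i$ changes the composition by $O(\epsilon^{\prod_{j>i}\min(b_j,1)})$. So $\mathcal G$ has entropy $O(\epsilon^{-1/\nu})$. Admitting a $2^{-j}$-net for each $j$, with lengths $O(2^{j/\nu})$, gives $R(k)\le Ck^{-\rho}$ and removes the logarithm.

Now let $\hat g$ be a mode of (2). Summing the first inequality of (14) over $g$ with weights $e^{-\kappa(g)+\beta NMd_g/2}$, and applying Jensen's inequality, gives
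$$
\mathbb E\{\beta NMd_{\hat g}/2-\beta N\,\mathbb Md_{\hat g}-\kappa(\hat g)\}\le0 .
$$
By the definition of the mode, for every $f\in\mathcal F$,
$$
\mathbb E\{\beta NMd_{\hat g}/2+\kappa(\hat g)\}\le\beta NMd_f+2\kappa(f).
$$
Since $I(\hat g;\mathcal D)\le\mathbb E\kappa(\hat g)$, we obtain $\eta^2\le C\inf_f\{\|f-f_p\|^2+\kappa(f)/N\}$. When $f_p\in\mathcal G$, Theorem 3.1(ii) therefore gives the same upper bounds.

**Lower bound.** We use the bump construction of Schmidt-Hieber (2020). Let $i$ attain the minimum defining $\nu$, and let $\mu$ be uniform. Divide $[0,1]^{t_i}$ into $m$ equal cubes. In each cube place a translate of one smooth nonnegative bump of height $cm^{-b_i/t_i}$.

Let $g_i$ be the sum of a subset of these bumps. Let the earlier layers pass on the first $t_i$ coordinates, and let each later layer $j$ apply $z\mapsto z^{\min(b_j,1)}$. The composition $v$ is a sum of disjoint bumps of height of order $m^{-\nu}$. It stays in $\mathcal G$ after a constant in $[0,1]$ is added.

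The Varshamov–Gilbert bound supplies $2^{m/8}$ subsets at pairwise Hamming distance at least $m/8$. At least a fraction $1/(m+1)$ of them have the same size. For large $m$, these give identically distributed functions with
$$
\log|\mathcal V|\ge m/16,\qquad\|v\|_\infty\le Cm^{-\nu},\qquad\epsilon\ge cm^{-\nu}.
$$
Choose $m\asymp\max\{\Delta^{-1/\nu},(n/\Delta^\alpha)^{1/(2\nu+1)}\}$ with a large enough constant. Theorem 3.3 gives
$$
\mathcal R(\mathcal G,\Delta)\ge c\min\{\Delta^2,(\Delta^\alpha/n)^\rho\}.
$$

For the term $N^{-\rho}$, use the laws $P_v$ of Section B.1 with $1/2$ in place of $\Delta$, and set $Q=P_v$. Then $f_p=f_r$, and all of $\mathcal D$ carries information at most $CNm^{-2\nu}$ about $v$. Fano's inequality with $m\asymp N^{1/(2\nu+1)}$ gives $\mathcal R(\mathcal G,\Delta)\ge cN^{-\rho}$. In both constructions $f_p\in\mathcal G$, so they also cover the statement about the mode. ∎

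### B.3 Proof of Theorem 4.1

Let $m$ be the smallest even integer above $C_2\max\{n^{1/3},1/\Delta\}$, where $C_2\ge4$ is a large absolute constant. Under both $P$ and $Q$, let $X$ be uniform on the points $x_j=j/m$, $1\le j\le m$, and let $Y\in\{-1,1\}$.

For $\sigma\in\{-1,1\}^{m/2}$, let $f_r\in\mathcal G$ interpolate linearly the values
$$
f_r(0)=0,\qquad f_r(x_{2i-1})=-f_r(x_{2i})=\sigma_i/(2m).
$$
Let $g^*\in\mathcal G$ have slope $(-1)^j$ on $(x_{j-1},x_j)$, where $x_0=0$. Define $q_j$ by $\sum_{i\ge j}q_i=(-1)^j\Delta/4$, and set
$$
\mathbb E_Q[Y\mid X=x_j]=\{g^*(x_j)+q_j\}/\omega_f .
$$
Since $|g^*|\le1/m\le\Delta/4$ and $|q_j|\le\Delta/2$, this is a valid mean. It does not depend on $\sigma$. On the grid, $f_p=\omega_rf_r+g^*+q$, so $|f_p-f_r|\le\Delta$ and Condition 1 holds.

Let $S_j=\mathbb M[\{Y-g^*(X)\}\mathbf 1\{X\ge x_j\}]$. The tail sums of $f_r$ over the grid are at most $1/(2m)$ in absolute value. Therefore
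$$
(-1)^j\,\mathbb ES_j\ge\frac1m\Big(\frac\Delta4-\frac1{2m}\Big)\ge\frac\Delta{8m}.
$$
Symmetrization, followed by Doob's inequality with the observations ordered by $X$, gives $\mathbb E\max_j|S_j-\mathbb ES_j|\le C/\sqrt N$. By the assumption on $N$, with probability at least $0.9$ we have $(-1)^jS_j>0$ for every $j$.

For $g\in\mathcal G$, let $a_j$ be the increment of $g-g^*$ over $[x_{j-1},x_j]$. The Lipschitz constraint gives $(-1)^ja_j\le0$. On the event above,
$$
\mathbb M(Y-g)^2-\mathbb M(Y-g^*)^2\ge-2\sum_ja_jS_j\ge0 .
$$
The last inequality is strict unless every $a_j$ vanishes, which forces $g=g^*$. Hence $\hat g=g^*$ with probability at least $0.9$, for every $\sigma$.

Given an unlearner $\tilde f$, consider $\tilde f(g^*,\mathcal D_f,\widetilde{\mathcal D}_r)$. Restrict $\sigma$ to a Varshamov–Gilbert set, which gives $e^{cm}$ targets at pairwise distance at least $c/m$. The inputs of this estimator carry information at most $Cn/m^2\le Cm/C_2^3$ about $\sigma$. For large $C_2$, Fano's inequality shows that, under some $\sigma$, its error is at least $c/m$ with probability at least $1/2$.

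The actual unlearner agrees with this estimator with probability at least $0.9$. Its risk is therefore at least $c/m^2\ge c'\min\{\Delta^2,n^{-2/3}\}$. ∎
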